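# Validity in Multi-Valued ATL\*: 3ExpTime-Complete over Finite Distributive Lattices, Not Recursively Enumerable over All Finite Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic mv-ATL$^*_\to$ evaluates strategic abilities in a finite lattice and has an implication that compares truth values. Over a given distributive lattice, its model checking reduces to the classical case. In this paper, we ask which formulas hold when the lattice is not given. We assume finite models with two-valued transitions, perfect information and perfect recall. We show that validity over all finite distributive lattices is decidable: it is 3ExpTime-complete, and 2ExpTime-complete for the fragment mv-ATL$_\to$. Over all finite lattices, and even over the modular ones, the valid formulas are not recursively enumerable. Decidability is retained for the finite members of any variety generated by one finite lattice. Our main tool is an exponential-time algorithm for games in which one player moves a finite population of tokens, of a size she chooses, and every token must satisfy a parity condition.

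## 1. Introduction

The alternating-time logics ATL and ATL\* [AHK02] describe what groups of agents can achieve. The formula $\langle\!\langle A\rangle\!\rangle\gamma$ says that coalition $A$ can bring about the temporal property $\gamma$. Jamroga, Konikowska, Kurpiewski and Penczek [JKKP20] let such statements take values in a finite lattice. Their logic mv-ATL$^*_\to$ also has an implication $\varphi\to\psi$, which is true if the value of $\varphi$ lies below that of $\psi$ and false otherwise. They showed that, once a model and a distributive lattice are given, verification reduces to its classical counterpart with linear overhead.

They also defined validity, and motivated their implication partly by its suitability for proof systems. They gave neither a decision procedure nor a proof system. We show that validity is decidable in their distributive setting and determine its complexity. We also show that no effective proof system is complete if all finite lattices are admitted.

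### 1.1. Why leave the lattice open?

The lattice is a design parameter. If evidence comes from $N$ sensors, the natural truth values are sets of sensors, and $N$ may be unknown when the requirements are written. One then wants to know whether the requirements are consistent for some lattice, or whether they entail a property for every lattice. Both are validity questions.

Without implication, the distributive case collapses to classical logic. With implication, no fixed lattice is adequate. For instance, the statement that two of $k+1$ propositions have equal values is valid over exactly the lattices with at most $k$ elements. Moreover, a formula can treat the join-irreducible truth values as a resource, which the environment consumes and the system has to recycle. We must then decide whether some finite supply lasts forever.

### 1.2. Contribution and outline

We use the basic semantics of [JKKP20]: finite models, two-valued transitions, perfect information and perfect recall. Our results are as follows.

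1. Validity over all finite distributive lattices is 3ExpTime-complete for mv-ATL$^*_\to$ and 2ExpTime-complete for mv-ATL$_\to$ (Theorem 5.3). In both cases this is one exponential above the classical logic.
2. The same bounds hold for satisfiability in one-variable first-order ATL\* and ATL, and in CTL\* and CTL, over finite constant domains. Here equality is excluded and the quantifier applies only to state formulas (Corollary 5.4).
3. Validity over all finite lattices, or over all finite modular lattices, is not recursively enumerable (Theorem 6.1). It is decidable over the finite members of a variety generated by a finite lattice (Theorem 6.2).
4. Population games in which every token must satisfy a parity condition are solvable in exponential time (Theorem 4.7). All our upper bounds rest on this result.

Section 2 recalls the logic. Section 3 introduces population games and uses the dual Ramsey theorem to remove the population size from the opponent's strategy. Section 4 solves the games. Sections 5 and 6 treat distributive and non-distributive lattices, and Section 7 concludes.

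### 1.3. Related work

Reductions of multi-valued to classical model checking appear in [KP02, BG04, JKKP20], and automata for lattice-valued temporal logic in [KL07]. In these works the lattice is given. Classical satisfiability is ExpTime-complete for ATL [GvD06, WLWW06] and 2ExpTime-complete for ATL\* [Sch08]. From this line we borrow the construction of actions by voting, and Schewe's idea of tagging strategies as new or continued.

Over distributive lattices, our problem is one of first-order temporal logic with finite domains. For linear time, such domains were handled in [HWZ00]. For branching time, Hodkinson, Wolter and Zakharyaschev [HWZ02] proved one-variable CTL\* undecidable, and regained decidability by applying quantifiers only to state formulas. Gutiérrez-Basulto, Jung and Lutz [GJL12] obtained bounds of up to 3ExpTime for related description logics. These branching-time results allow infinite domains, which changes the answer (Example 2.3). We know of no earlier decision procedure for the finite-domain case.

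Games with arbitrarily many tokens were studied by Bertrand et al. [BDG+19], where the player moving the tokens must keep them from all gathering in a target state. In the explorability games of [HIK24], one token has to accept, and parity index up to $[0,2]$ is handled. We need all tokens to accept, with any number of priorities. Our algorithm adapts the repeated edge deletion of [KS88], the announced certificates of [CJLS17], and the succinct tree coding of [JL17]. To our knowledge, the use of the dual Ramsey theorem in Lemma 3.4 and the structural Lemma 4.5 are new.

## 2. How to specify abilities without fixing the lattice

### 2.1. Syntax

Let $Agt$ be a finite nonempty set of agents. State formulas $\varphi$ and path formulas $\gamma$ of mv-ATL$^*_\to$ are given by

$$\varphi::=c\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma\mid[\![A]\!]\gamma,$$
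$$\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid\mathsf X\gamma\mid\gamma\,\mathsf U\,\gamma\mid\gamma\,\mathsf W\,\gamma.$$

Here $A\subseteq Agt$, $p$ is a proposition, and $c$ is a constant, possibly $\bot$ or $\top$. In mv-ATL$_\to$, each strategic operator is followed by a single temporal operator applied to state formulas.

We write $\mathsf A$ for $\langle\!\langle\emptyset\rangle\!\rangle$, $\mathsf E$ for $[\![\emptyset]\!]$, and $\varphi\cong\psi$ for $(\varphi\to\psi)\wedge(\psi\to\varphi)$. The operators $\mathsf F$ and $\mathsf G$ are defined as usual.

### 2.2. Models and semantics

A *model* over a finite lattice $L$ has finitely many states. At each state, every agent has a finite nonempty set of actions, and every action profile determines a successor. Each proposition has a value in $L$ at each state. Each constant has a value in $L$, with $\bot$ and $\top$ denoting the bounds.

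A *strategy* maps finite sequences of states to available actions. We write $out(s,\sigma)$ for the set of paths from $s$ that are consistent with a joint strategy $\sigma$ of $A$, and $\lambda^i$ for the $i$-th suffix of a path $\lambda$.

The connectives $\wedge$ and $\vee$ denote meet and join. A state formula is evaluated on a path at its first state. The value of $\varphi\to\psi$ at $s$ is $\top$ if $[\varphi]_s\le[\psi]_s$, and $\bot$ otherwise. Further, $[\mathsf X\gamma]_\lambda=[\gamma]_{\lambda^1}$, and

$$[\gamma\,\mathsf U\,\delta]_\lambda=\bigvee_{i}\Big([\delta]_{\lambda^i}\wedge\bigwedge_{j<i}[\gamma]_{\lambda^j}\Big),\qquad[\gamma\,\mathsf W\,\delta]_\lambda=[\gamma\,\mathsf U\,\delta]_\lambda\vee\bigwedge_i[\gamma]_{\lambda^i},$$
$$[\langle\!\langle A\rangle\!\rangle\gamma]_s=\bigvee_\sigma\bigwedge_{\lambda\in out(s,\sigma)}[\gamma]_\lambda,\qquad\big[[\![A]\!]\gamma\big]_s=\bigwedge_\sigma\bigvee_{\lambda\in out(s,\sigma)}[\gamma]_\lambda.$$

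**Definition 2.1.** A state formula is *valid over* a class $\mathcal K$ of finite lattices if it has value $\top$ at every state of every model over a member of $\mathcal K$.

The formula $\mathit{next}(p,\psi)=(\mathsf{AX}p\cong\psi)\wedge(\mathsf{EX}p\cong\psi)$ says that, in every successor, $p$ has the current value of $\psi$. A constant can therefore be replaced by a fresh proposition $p$, with $\mathsf{AG}\,\mathit{next}(p,p)$ as the antecedent of an implication. From now on, the only constants are $\bot$ and $\top$.

### 2.3. Distributive lattices as sets of coordinates

**Lemma 2.2.** *A formula is valid over all finite distributive lattices iff it is valid over all the lattices $\mathbf 2^N$, $N\ge1$.*

*Proof.* The threshold maps of the $N$ join-irreducible elements embed a nontrivial finite distributive lattice in $\mathbf 2^N$ (see [JKKP20, Section 3]). The embedding preserves meets, joins and bounds, and it reflects the order. By induction, it preserves the value of every formula. ∎

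Over $\mathbf 2^N$, every operator except $\to$ is evaluated classically in each coordinate. The formula $\varphi\to\psi$ says that no coordinate satisfies $\varphi$ and falsifies $\psi$.

Over these lattices we also use coordinatewise negation $\neg$, the derived connectives $\supset$ and $\leftrightarrow$, and the abbreviations $\forall\psi=(\top\to\psi)$ and $\exists\psi=\neg\forall\neg\psi$. Call $\chi$ *satisfiable* if it has value $\top$ somewhere in a model over some $\mathbf 2^N$. Equivalently, $\forall\chi\to\bot$ is not valid.

Negation can be removed without affecting satisfiability. We push it to the propositions by the classical dualities and by $\neg(\varphi\to\psi)=((\varphi\to\psi)\to\bot)$. We then replace $\neg p$ by a fresh $\bar p$ and add the conjunct $\mathsf{AG}(((p\wedge\bar p)\to\bot)\wedge\forall(p\vee\bar p))$. This stays within mv-ATL$_\to$ if we start there. It takes polynomial time when $\mathsf U$, $\mathsf W$ and $\leftrightarrow$ have bounded nesting depth.

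**Example 2.3 (Solar-powered drones).** Let the coordinates be drones. Two sites $a$ and $b$ must always be watched. After each deployment, the weather decides which site is sunny. Put

$$\mathit{charge}=(a\wedge\mathsf X\,\mathit{sun})\vee(b\wedge\mathsf X\neg\mathit{sun}),\qquad\mathit{drain}=(a\wedge\mathsf X\neg\mathit{sun})\vee(b\wedge\mathsf X\,\mathit{sun}),$$

and consider

$$\mathsf{AG}\big(\exists a\wedge\exists b\wedge\neg(a\wedge b)\wedge\mathsf{EX}\,\forall\mathit{sun}\wedge\mathsf{EX}\,\forall\neg\mathit{sun}\big)\ \wedge\ \mathsf A(\mathsf{GF}\,\mathit{drain}\supset\mathsf{GF}\,\mathit{charge}).$$

With infinitely many drones and states, we could satisfy this by deploying each drone at most once. No finite fleet suffices. Indeed, let the weather always drain the lowest-numbered deployed drone. The lowest-numbered drone that is deployed infinitely often is then drained infinitely often and charged only finitely often.

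## 3. Population games

### 3.1. Rules of the game

**Definition 3.1.** A *population game* $G$ consists of:

- a finite set $Q$ of *local states*;
- a finite set $\Delta$ of *moves*, each with a source in $Q$, a target in $Q$ and a priority in $\{0,\dots,2|\Delta|\}$;
- two families $Init$ and $Adm$ of nonempty subsets of $Q$;
- a nonempty set $Ch$ of *challenges*, which are $r$-tuples of subsets of $\Delta$, for some $r\ge1$.

Its size is $|G|=|Q|+|\Delta|+r|Ch|$. The families $Init$ and $Adm$ are given by tables, which are not counted in the size.

The game $G_N$ is played by Builder and Spoiler with tokens $[N]=\{1,\dots,N\}$. Builder chooses a configuration $c\in Q^N$ whose range is in $Init$. In each round, Spoiler chooses a challenge $(D_1,\dots,D_r)$ and tokens $i_1,\dots,i_r$, not necessarily distinct. Builder then moves every token along a move that leaves its local state. Token $i_j$ must use a move in $D_j$, and the range of the new configuration must be in $Adm$.

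Builder wins if she is never stuck and, for every token, the largest priority it sees infinitely often is even.

Spoiler's objective is a Rabin condition on a finite graph. Hence the game is determined, Spoiler has one positional strategy that wins from all his winning positions, and Builder needs only finite memory [Zie98].

### 3.2. Spoiler only needs the order of first occurrences

A *list* is a sequence without repetitions. For a sequence $y$, let $\mathrm{list}(y)$ keep the first occurrence of each entry. The *leader* of a local state is the lowest-numbered token in it.

**Definition 3.2.** A *prompt* at a list $S$ of local states is a challenge $(D_1,\dots,D_r)$ together with entries $q_1,\dots,q_r$ of $S$. A *reply* is a list $E$ of moves such that:

- the list of its sources is $S$;
- the set of its targets is in $Adm$;
- for each $j$, its first move with source $q_j$ is in $D_j$.

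A *list strategy* assigns a prompt to every nonempty list of local states.

At a configuration $c$, Spoiler plays a prompt at $\mathrm{list}(c)$ by choosing the leaders of $q_1,\dots,q_r$. A vector $m\in\Delta^N$ of moves leaving $c$ is then legal iff $\mathrm{list}(m)$ is a reply.

A surjection $\rho:[N]\to[M]$ is *rigid* if $\mathrm{list}(\rho)=(1,\dots,M)$. Rigid surjections are closed under composition.

**Theorem 3.3 (Dual Ramsey theorem [GR71]).** *For all $k\le M$ and every finite set of colours there is $N$ with the following property. For every colouring of the rigid surjections $[N]\to[k]$, there is a rigid $\rho:[N]\to[M]$ such that all $g\circ\rho$, with $g:[M]\to[k]$ rigid, have the same colour.*

A word $y$ over a finite alphabet $\Sigma$ is uniquely of the form $\mathrm{list}(y)\circ g$ with $g$ rigid. Applying the theorem once for each list over $\Sigma$ gives the version we need. For $M\ge|\Sigma|$ and a finite set of colours, there is $N$ such that every colouring of $\Sigma^N$ admits a rigid $\rho:[N]\to[M]$ for which the colour of $y\circ\rho$, for $y\in\Sigma^M$, depends only on $\mathrm{list}(y)$.

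**Lemma 3.4.** *If Spoiler wins every $G_N$, then one list strategy wins every $G_N$.*

*Proof.* Fix $M\ge|Q|+2$. Let $\Sigma=Q\times\{0,1\}$, so that a word over $\Sigma$ is a configuration with some tokens marked. Take $N$ as above for the colours $Ch\times\Sigma^r$, and let $\sigma$ be a positional winning strategy in $G_N$. Colour $y\in\Sigma^N$ by the challenge that $\sigma$ chooses at the underlying configuration, together with the letters of $y$ at the chosen tokens. Let $\rho$ be the resulting rigid surjection.

Define a strategy $\sigma'$ in $G_M$. At $c$, it plays the challenge of $\sigma$ at $c\circ\rho$, on the $\rho$-images of the tokens chosen there. If $m$ is a legal answer to $\sigma'$, then $m\circ\rho$ is a legal answer to $\sigma$. So every play of $\sigma'$ becomes a play of $\sigma$ by cloning tokens, and $\sigma'$ is winning. Moreover, for $y\in\Sigma^M$, the challenge of $\sigma'$ and the letters at its chosen tokens depend only on $\mathrm{list}(y)$.

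We claim that $\sigma'$ chooses only leaders. Suppose its $j$-th token at $c$ is in local state $q$ and is not the leader. Mark this token alone, obtaining $y$. In $\mathrm{list}(y)$, the entry $(q,1)$ comes after $(q,0)$. Form $c'\in Q^M$ from $\mathrm{list}(y)$ by writing the marked entry twice, erasing the marks, and padding at the end with the first local state. Marking either one of the two copies gives a word whose list is $\mathrm{list}(y)$. So the $j$-th token chosen at $c'$ is equal to both copies, which is impossible.

Thus $\sigma'$ is a list strategy. There are finitely many list strategies, so one of them wins $G_M$ for infinitely many $M$. It also wins with fewer tokens, because appending clones of token 1 changes neither lists nor leaders. ∎

## 4. Solving population games

We now characterize when a list strategy wins, in a form that can be checked one round at a time.

### 4.1. Good cycles

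A *list graph* $\Gamma$ is a finite directed multigraph with the following labels. Each vertex $v$ carries a nonempty list $S_v$ of local states. Each edge $f:v\to w$ carries a list $E_f$ of $n_f$ moves, whose sources have list $S_v$ and whose targets have list $S_w$.

The *prefix graph* $T$ describes initial segments of a population. Its vertex $(v,j)$, for $0\le j\le|S_v|$, carries the first $j$ entries of $S_v$. Its edge $(f,k)$, for $0\le k\le n_f$, carries the first $k$ entries of $E_f$. This edge goes from $(v,j)$ to $(w,j')$, where $j$ and $j'$ count the distinct sources and targets of those $k$ moves. When $k$ grows by one, each endpoint rises by at most one. We identify $f$ with $(f,n_f)$.

A *cycle* is a nonempty closed path, not necessarily simple. A *trace* is a nonempty finite sequence of consecutive moves. It lies *over* a path of $T$ of the same length if its $t$-th move is in the list of the $t$-th edge, for all $t$. A *loop* is a trace that ends where it starts and whose largest priority is even.

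**Definition 4.1.** A *population* is a finite, possibly empty, sequence of traces. It *realizes* a path of $T$ if its traces lie over the path and, for each $t$, the list of their $t$-th moves is the list of the $t$-th edge. A cycle is *good* if a population of loops realizes it. An edge of $T$ is *good* if it lies on a good cycle.

**Lemma 4.2.**

1. *If populations $P$ and $P'$ realize consecutive paths $\pi$ and $\pi'$, then $\pi\pi'$ is realized by concatenations of members of $P$ with members of $P'$.*
2. *Good cycles are closed under rotation, and under inserting one into another at a common vertex. Hence each connected component of good edges is traversed by a single good cycle.*
3. *If $(f,k)$ is good and $k'\le k$, then $(f,k')$ is good.*
4. *For every cycle $\pi$ of good edges there is a cycle $\pi'$ at the same vertex such that every nonempty word with equally many letters $\pi$ and $\pi'$ is a good cycle.*

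*Proof.* (1) Let $q_1,\dots,q_j$ be the list at the junction. Cut $P$ into blocks $P_1,\dots,P_j$, where $P_i$ begins with the first trace ending in $q_i$. Cut $P'$ likewise, according to starting states. For $i=1,\dots,j$, output the following:

- the first trace of $P_i$ followed by the first trace of $P'_i$;
- each other trace of $P_i$, followed by the first trace of $P'$ that fits it;
- each other trace of $P'_i$, preceded by the first trace of $P$ that fits it.

The fitting traces have already been used. So the left halves form $P$ and the right halves form $P'$, up to repetitions of earlier members.

(2) To rotate a good cycle, rotate its loops. Concatenation follows from (1). Insertion combines the two operations.

(3) Every initial segment of a population of loops realizes a good cycle. Each further loop adds at most one move at any given time.

(4) Let $\pi=g_1\cdots g_l$, and choose good cycles $g_t\rho_t$ with $\rho_t$ nonempty. Put $\pi'=\rho_l\cdots\rho_1$. Then $\pi\pi'$ is good by repeated insertion, and $\pi'\pi$ is good by rotation. Every balanced word arises from these two by insertions. ∎

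### 4.2. Barriers

The *view graph* $Y$ follows one token together with the tokens before it. Its vertices are the triples $(v,j,q)$, where $(v,j)$ is a vertex of $T$ and $q$ is among the first $j+1$ entries of $S_v$. Such a vertex is *hidden* if $q$ is among the first $j$ entries, and *leading* otherwise.

The edges of $Y$ are the triples $(f,k,i)$, where $(f,k)$ is an edge of $T$ and $1\le i\le\min(k+1,n_f)$. This edge follows $(f,k)$ in the first two components and the $i$-th move of $E_f$ in the third. It has the priority of that move, and its *projection* is $(f,k)$. A cycle of $Y$ is *even* if its largest priority is even.

Two facts follow directly from the definitions.

**(V1)** Let a population of loops realize a cycle. Each member has a *view*: the even cycle of $Y$ in which $i$ gives its own move and $k$ counts the distinct moves of earlier members. The projection of a view is a good cycle.

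**(V2)** Let an even cycle $\omega$ of $Y$ project to a good cycle. Appending the loop formed by its moves to a realizing population gives another good cycle. That cycle contains $(f,\max(k,i))$ for each edge $(f,k,i)$ of $\omega$, and it visits $(v,j)$ for each hidden vertex $(v,j,q)$ of $\omega$.

**Definition 4.3.** Let $H$ assign to each edge $f$ of $\Gamma$ a number $0\le H(f)\le n_f$. A cycle of $Y$ *crosses* $H$ if all its edges $(f,k,i)$ have $k\le H(f)$, and one of them has the form $(f,H(f),H(f)+1)$. We call $H$ a *barrier* if $H(f)<n_f$ for some $f$ and no even cycle crosses $H$.

Intuitively, no token can be the first to get past a barrier.

**Example 4.4.** Take one vertex with list $(a,b)$ and two edges, with all priorities zero:

$$E_f=(a{\to}a,\ a{\to}b,\ b{\to}b),\qquad E_{f'}=(a{\to}a,\ b{\to}b,\ b{\to}a).$$

Tokens can move both ways, yet $\Gamma$ has no good cycle. Edge $f$ lowers the number of the leader of $b$, and $f'$ keeps it. Using $f'$ alone drains $b$. A barrier is given by $H(f)=1$ and $H(f')=3$.

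**Lemma 4.5 (Barrier lemma).** *A strongly connected list graph $\Gamma$ with at least one edge and no good cycle has a barrier.*

*Proof.* A *section* $\theta$ picks a vertex $(v,\theta(v))$ of $T$ for every $v$ and an edge $(f,\theta(f))$ for every $f$, so that picked edges join picked vertices. It is *good* if some good cycle uses exactly the picked edges. The zero section is good, by the empty population. The top section is not, by assumption.

Fix a pointwise maximal good section $\theta$. Let $B$ be the connected component of good edges that contains it, and put

$$\kappa(v)=\max\{j:(v,j)\in B\},\qquad\kappa(f)=\max\{k:(f,k)\in B\}.$$

Then $\kappa\ge\theta$. Call $(v,j)$ *low* if $j\le\kappa(v)$. Call $f$ *blocked* if $\kappa(f)<n_f$ and $(f,\kappa(f)+1)$ has a low endpoint.

**Case 1: some edge is blocked.** Put $H(f)=\kappa(f)$ for blocked $f$, and $H(f)=n_f$ otherwise. Suppose an even cycle $\omega$ crosses $H$ at $e=(f_0,\kappa(f_0),\kappa(f_0)+1)$. We show that $(f_0,\kappa(f_0)+1)\in B$, contradicting the definition of $\kappa$.

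*Step 1: $\omega$ projects to good edges.* Let $(f,k)$ have a low source and satisfy $k\le H(f)$. Then $k\le\kappa(f)$. This is clear if $f$ is blocked or $\kappa(f)=n_f$. Otherwise, it holds because the source of $(f,\kappa(f)+1)$ is not low. So $(f,k)$ is good by Lemma 4.2(3), and its target is low. Now go around $\omega$, starting from $e$.

*Step 2: we may assume that $\omega$ has a hidden vertex.* If it has none, both endpoints of $e$ are leading. Both endpoints of $(f_0,\kappa(f_0)+1)$ are then one higher than those of $(f_0,\kappa(f_0))$, and one of them is low. Hence $\omega$ visits a leading vertex $(v,j,q)$ with $\theta(v)\le j<\kappa(v)$.

Take a good cycle in $B$ that starts at $(v,\kappa(v))$ and visits $(v,\theta(v))$. In a realizing population, take the first loop that starts in $q$. Its view $\omega'$ starts at $(v,j,q)$.

Suppose all vertices of $\omega'$ are leading, so that all its edges have the form $(f,k,k+1)$. Let such an edge start at $(u,j_1,q_1)$ with $j_1\ge\theta(u)$. Then $q_1$ is not among the first $\theta(u)$ entries of $S_u$, so its move is not among the first $\theta(f)$ entries of $E_f$. Thus $k\ge\theta(f)$, and the edge ends at some $(w,j_2,q_2)$ with $j_2\ge\theta(w)$. By induction, the loop never occupies one of the first $\theta(u)$ entries of the current list $S_u$. But it does so when the cycle visits $(v,\theta(v))$.

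Hence $\omega'$ has a hidden vertex, and we insert $\omega'$ into $\omega$. By (V1), the result is an even cycle through $e$ that projects to good edges. These are the only properties used below.

*Step 3: completing $\omega$.* Start $\omega$ at a hidden vertex $(x,q)$, where $x$ is a vertex of $T$. The projection $\pi$ of $\omega$ lies in $B$, as it contains $(f_0,\kappa(f_0))$. Take $\pi'$ from Lemma 4.2(4), and a population of loops realizing $\pi\pi'$. Each loop has the form $\alpha\beta$, where $\alpha$ goes from some $a$ to some $b$ over $\pi$, and $\beta$ returns over $\pi'$. Draw an arrow from $a$ to $b$ for this loop.

Every local state in the list of $x$ has an incoming arrow. Walk backwards along arrows from $q$ until a state repeats. Then return from that state to $q$ forwards, along the initial part of the walk. Backward steps outnumber forward steps by some $n\ge1$.

Perform each backward step as $\beta\alpha\beta$ and each forward step as $\alpha\beta\alpha$. This gives a closed trace at $q$ over a word $u$ with $n$ more letters $\pi'$ than $\pi$. Its largest priority is even, since every loop it uses is traversed in full.

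Now $\pi^nu$ is a good cycle. It is the projection of an even cycle of $Y$, namely $\omega^n$ followed by this trace. By (V2), some good cycle contains both $x$ and $(f_0,\kappa(f_0)+1)$. So that edge is in $B$, a contradiction. Thus $H$ is a barrier.

**Case 2: no edge is blocked.**

*Step 1: $\kappa$ is a section.* For $f:v\to w$, the endpoints of $(f,\kappa(f))$ are low. If $\kappa(f)=n_f$, they are top vertices. Otherwise, the endpoints of $(f,\kappa(f)+1)$ are at most one higher and are not low. In both cases, $(f,\kappa(f))$ joins $(v,\kappa(v))$ to $(w,\kappa(w))$.

*Step 2: $\kappa$ is good.* Fix a vertex $x$ of $\kappa$. Let $R$ be the set of triples $(b,p,a)$, with $p$ even, such that some trace from $b$ to $a$ with largest priority $p$ lies over a good cycle at $x$. Concatenate one such cycle for each triple and a good cycle at $x$ through all of $B$. Call the resulting good cycle $C$.

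For every $(b,p,a)\in R$, there is a trace over $C$ from $b$ to $a$ whose largest priority is even and at least $p$. It follows loops at $b$ before the piece chosen for the triple, and loops at $a$ afterwards.

Let $\pi$ arise from $C$ by raising every $(f,k)$ to $(f,\kappa(f))$. It is a cycle of good edges that uses all of $\kappa$, and every trace over $C$ also lies over $\pi$. Take $\pi'$ from Lemma 4.2(4). Let the loops $\alpha_1\beta_1,\dots,\alpha_N\beta_N$ realize $\pi\pi'$, where $\alpha_i$ goes from $a_i$ to $b_i$ over $\pi$.

Let $\zeta_i$ be a loop at $a_i$ over $C$. The trace $\beta_i\alpha_i\beta_i\zeta_i$ goes from $b_i$ to $a_i$ over the good cycle $\pi'\pi\pi'\pi$. Its largest priority is even and at least that of $\alpha_i$. By the choice of $C$, some trace $\eta_i$ from $b_i$ to $a_i$ over $C$ also has these two properties.

Form a population as follows. First take loops realizing $C$, each traversed twice. Then take the loops

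$$\alpha_1\eta_1,\ \eta_1\alpha_1,\ \dots,\ \alpha_N\eta_N,\ \eta_N\alpha_N.$$

At each time, the first group produces a prefix of the list required by $\pi\pi$. The traces $\eta_i$ stay within this prefix, and the traces $\alpha_i$ produce the whole list in order. So $\pi\pi$ is good. By maximality, $\kappa=\theta$.

*Step 3: the barrier.* Since $\theta$ is not the top section, some $f:v\to w$ has $\theta(f)<n_f$. As $f$ is not blocked, the next move $e_f$ of $E_f$ goes from entry $\theta(v)+1$ of $S_v$ to entry $\theta(w)+1$ of $S_w$. Then $\theta(f')<n_{f'}$ for all $f'$ leaving $w$. By strong connectivity, such a move $e_f$ exists for every $f$.

Let $p$ be the largest priority of the moves $e_f$. If $p$ were even, appending the loop that follows these moves would make $\theta+1$ a good section. So $p$ is odd. Put $H(f)=\theta(f)$ if $e_f$ has priority $p$, and $H(f)=n_f$ otherwise.

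In $Y$, an edge $(f,\theta(f),\theta(f)+1)$ can only be followed by an edge of the same form. Indeed, a following edge $(f',k,i)$ must have $k\le\theta(f')<i\le k+1$. So every cycle crossing $H$ has largest priority $p$, and $H$ is a barrier. ∎

### 4.3. Short certificates

We can apply Lemma 4.5 repeatedly, each time deleting the edges with $H(f)<n_f$. This may take exponentially many stages in $|G|$. We now encode all the stages with polynomially many bits per vertex.

Fix $K\ge2$. A *rank* is a vector in $\{-K,\dots,K\}^K$ with at most $\log_2K$ nonzero entries. We write $\mu|_l$ for the first $l$ entries of a rank $\mu$, and compare such vectors lexicographically.

An *annotation* of $v$ assigns a rank $\mu_p(y)$ and a number $\nu_p(y)\in[K+1]$ to every vertex $y=(v,j,q)$ of $Y$ and every even priority $p$.

Given numbers $d(f)\in[K]$ and $0\le h(f)<n_f$, the *level* of $(f,k,i)$ is $d(f)$ if $k\le h(f)$, and $d(f)-1$ otherwise. The edge $(f,h(f),h(f)+1)$ is *critical*. We call $f$ *certified* if $d(f)$ and $h(f)$ can be chosen so that the following holds. For every edge $(f,k,i):y\to y'$, of level $l$ and priority $p'$, and every even priority $p\ge p'$:

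- **(C1)** $\mu_p(y)|_l\ge\mu_p(y')|_l$.
- **(C2)** For every $m$ with $\nu_p(y)\le m\le l$ and $\mu_p(y)|_m=\mu_p(y')|_m$, we have $\nu_p(y')\le m$ and $p'\ne p$.
- **(C3)** If the edge is critical and $\mu_p(y)|_l=\mu_p(y')|_l$, then $\nu_p(y)\le l$.

Whether $f$ is certified depends only on $E_f$ and the annotations of its endpoints.

**Lemma 4.6.** *If $\Gamma$ can be annotated so that all its edges are certified, then it has no good cycle. The converse holds if $\Gamma$ has at most $K$ edges and $Y$ has at most $K$ vertices.*

*Proof.* Suppose all edges are certified and a population of loops realizes a cycle of $\Gamma$. Let $m$ be the least value of $d$ on the cycle. Some member uses a move of index above $h(f)$ at an edge $f$ with $d(f)=m$. Take the first such member. Its view has all levels at least $m$ and contains a critical edge of level $m$.

Let $p$ be the largest priority of this view, which is even. By (C1), $\mu_p|_m$ is constant on the view. By (C3), $\nu_p\le m$ at one of its vertices. By (C2), this holds at all its vertices and none of its edges has priority $p$. This is a contradiction.

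For the converse, let $\Gamma_1=\Gamma$. While $\Gamma_m$ has edges, define $H_m$ by Lemma 4.5 inside each strongly connected component that has an edge, and as zero on edges between components. Then $H_m$ is a barrier of $\Gamma_m$. For each $f$ with $H_m(f)<n_f$, put $d(f)=m$ and $h(f)=H_m(f)$. Delete these edges to obtain $\Gamma_{m+1}$. There are at most $K$ stages.

The edges of $Y$ of level at least $m$ are exactly those $(f,k,i)$ with $f\in\Gamma_m$ and $k\le H_m(f)$. Fix an even $p$. Let $Y_m$ have all the vertices of $Y$, and the edges of level at least $m$ and priority at most $p$. The strongly connected components of $Y_1,\dots,Y_K$ form successively finer partitions. At stage 0, take a single class.

Inside each class of stage $m-1$, number the classes of stage $m$ by consecutive integers. Do this so that edges of $Y_m$ between different classes decrease the number, and a largest class gets 0. Let $\mu_p(y)$ be the sequence of the numbers of the classes of $y$. A nonzero entry at least halves the size of the class, so $\mu_p(y)$ is a rank. Let $\nu_p(y)$ be the least $m$ such that the component of $y$ in $Y_m$ contains no edge of priority $p$, or $K+1$ if there is no such $m$.

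Two ranks agree up to $m$ iff their vertices share a component of $Y_m$. Conditions (C1) and (C2) follow. If (C3) failed, one component of $Y_l$ would contain a critical edge of level $l$ and an edge of priority $p$. A cycle through both would be even and would cross $H_l$. ∎

### 4.4. The algorithm

**Theorem 4.7.** *Whether Builder wins $G_N$ for some $N$ is decidable in time $2^{\mathrm{poly}(|G|)}$.*

*Proof.* Choose $K=2^{\mathrm{poly}(|G|)}$ bounding both the number of lists of moves and the number of triples $(S,j,q)$ with $S$ a list of local states. There are at most $(2K^2+1)^{\log_2K}$ ranks, and hence $2^{\mathrm{poly}(|G|)}$ annotated lists.

The *certificate game* is played as follows. Builder chooses an *initial* list, that is, one whose set of entries is in $Init$. Spoiler annotates it. In each round, Spoiler chooses a prompt and Builder chooses a reply. Spoiler must then annotate the list of targets so that the reply is certified. He loses only if he cannot do so.

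This is a safety game of size $2^{\mathrm{poly}(|G|)}$, which can be constructed and solved within the time bound. We show that Spoiler wins it iff he wins every $G_N$.

Suppose he wins every $G_N$, and let $\tau$ be the list strategy of Lemma 3.4. Let $\Gamma$ consist of the lists reachable from initial lists, with the replies to $\tau$ as edges. Suppose $\Gamma$ has a good cycle. Each single edge is realized by its own moves. So Lemma 4.2(1) gives a population that travels from an initial list to the cycle and then performs loops realizing it. Repeating the loops forever defeats $\tau$, a contradiction. Hence Lemma 4.6 annotates $\Gamma$, and Spoiler wins the certificate game by playing $\tau$ with these annotations.

Conversely, take a positional winning strategy of Spoiler in the certificate game. Its reachable annotated lists and replies form a list graph with all edges certified. In $G_N$, let Spoiler play the prompts of this strategy. Every play then traces a path in that graph.

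Suppose Builder wins such a play. Some pair of a vertex and a configuration occurs infinitely often. Between two sufficiently late and distant occurrences, every token performs a loop. This gives a good cycle, contradicting Lemma 4.6. ∎

## 5. Validity over distributive lattices

### 5.1. From formulas to population games

Fix a formula $\varphi$, and let $n=|\varphi|+|Agt|$. The tokens will be the coordinates of $\mathbf 2^N$.

A *type* $t$ assigns 0 or 1 to each state subformula of $\varphi$, respecting $\bot,\top,\wedge,\vee$. A set of types is *coherent* if, for each subformula $\psi_1\to\psi_2$ and each member $t$, we have $t(\psi_1\to\psi_2)=1$ iff $t'(\psi_1)\le t'(\psi_2)$ for all members $t'$.

A *claim* is a strategic subformula together with a truth value. A type *makes* the claims it agrees with. Each claim has a coalition $A$, a kind and a goal:

| Subformula | Value | Kind | Goal |
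|---|---|---|---|
| $\langle\!\langle A\rangle\!\rangle\gamma$ | 1 | positive | $\gamma$ |
| $[\![A]\!]\gamma$ | 0 | positive | $\neg\gamma$ |
| $[\![A]\!]\gamma$ | 1 | negative | $\gamma$ |
| $\langle\!\langle A\rangle\!\rangle\gamma$ | 0 | negative | $\neg\gamma$ |

A positive claim says that $A$ can enforce the goal. A negative claim says that $A$ cannot avoid it. We read goals as LTL formulas over sequences of types. Positive claims with $A=\emptyset$ and negative claims with $A=Agt$ are *global*: they say that the goal holds on all paths.

A *tag* is a partial function from non-global claims to $\{\mathit{new},\mathit{old}\}$. A word $(t_0,z_0)(t_1,z_1)\cdots$ of types and tags is *faithful* if the goal of a claim $c$ holds on $t_at_{a+1}\cdots$ whenever $t_a$ makes $c$ and

- either $c$ is global,
- or $z_a(c)=\mathit{new}$ and $z_b(c)=\mathit{old}$ for all $b>a$.

Unfaithfulness is expressed by an LTL formula of polynomial size. It is therefore recognized by a nondeterministic Büchi automaton with $2^{\mathrm{poly}(n)}$ states [VW94]. For mv-ATL$_\to$, $O(n)$ states suffice, since each claim needs only a constant number. Determinization and complementation [Pit07] give a deterministic parity automaton $\mathcal D$ for faithfulness. It has $2^{2^{\mathrm{poly}(n)}}$ states in general, and $2^{\mathrm{poly}(n)}$ states for mv-ATL$_\to$.

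A *request* is a non-global claim with a mode, $\mathit{new}$ or $\mathit{old}$. A sequence of requests is *compatible* if the positive ones have pairwise disjoint coalitions, at most one is negative, and the coalition of a negative one contains those of the positive ones. Such a sequence has length at most $|Agt|+1$ and mentions each claim at most once.

The population game $G^\varphi$ is defined as follows.

- A local state is a pair $(t,u)$ of a type and a state of $\mathcal D$.
- For each tag $z$ and type $t'$, there is a move with tag $z$ from $(t,u)$ to $(t',u')$. Here $u'$ is the successor of $u$ on $(t,z)$. The move has the priority of $u$.
- $Adm$ contains the nonempty sets whose types are coherent.
- $Init$ contains the members of $Adm$ in which all automaton states are initial and some type gives $\varphi$ the value 0.
- The challenges are the compatible sequences, padded with $\Delta$. A request stands for the set of moves whose tag gives its claim its mode.

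**Lemma 5.1.** *Builder wins $G^\varphi_N$ iff $\varphi$ is not valid over $\mathbf 2^N$.*

*Proof.* ($\Leftarrow$) Builder walks through a countermodel and gives token $i$ the type of coordinate $i$ at the current state. These types are coherent.

A true positive claim has a witnessing strategy. For a true negative claim, consider the game in which $A$ repeatedly announces a joint action and the other agents choose one of the resulting successors. By determinacy of $\omega$-regular games, the other agents have a counter-strategy that ensures the goal.

Given a challenge, Builder attaches witnesses to its requests. A request $(c,\mathit{new})$ on token $i$ gets a fresh witness for coordinate $i$, if the token's type makes $c$. A request $(c,\mathit{old})$ continues the witness used for $i$ and $c$ in the previous round, if there was one.

By compatibility, one action profile obeys all these witnesses. The positive ones fix the actions of disjoint coalitions. These actions are extended to the coalition of the negative request, if any, and its counter-strategy supplies the rest. Builder moves to the resulting state, and tags each token with exactly the requests placed on it. Every token then produces a faithful word.

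($\Rightarrow$) Fix a finite-memory winning strategy of Builder. The states of the model are the reachable pairs of a configuration and a memory state. A proposition holds in coordinate $i$ iff the type of token $i$ gives it value 1.

A *demand* is a request placed on a token. Number the negative demands $1,\dots,m-1$. An action consists of a residue modulo $m$ and a vote, which is either a positive demand or blank. An action profile selects every positive demand for which its whole coalition votes. It also selects the negative demand numbered by the sum of the residues, if there is one and the result is compatible. This defines a move of Spoiler, and Builder's answer defines the successor state.

We show by induction on subformulas that the type of token $i$ gives the truth values in coordinate $i$. Implications are handled by coherence. For a strategic subformula, let $c$ be the claim that token $i$ makes about it. Every path continues a play won by Builder, so the token's word is faithful.

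If $c$ is global, its goal therefore holds on all paths. If $c$ is positive and not global, its coalition votes for $(c,\mathit{new})$ on token $i$ once, and for $(c,\mathit{old})$ on token $i$ from then on. This enforces the goal.

If $c$ is negative and not global, fix any strategy of its coalition $A$. The agents outside $A$ vote blank, so all selected positive demands have coalitions inside $A$. One of these agents adjusts the sum so as to select $(c,\mathit{new})$ on token $i$ once, and $(c,\mathit{old})$ afterwards. The resulting path satisfies the goal.

Thus $\varphi$ is false in some coordinate of the initial state. ∎

### 5.2. The extra exponential is necessary

**Lemma 5.2.** *Satisfiability is 2ExpTime-hard for mv-ATL$_\to$ and 3ExpTime-hard for mv-ATL$^*_\to$. This holds for every fixed $Agt$, using only the strategic operators $\mathsf A$ and $\mathsf E$.*

*Proof.* By [CKS81], it suffices to encode alternating Turing machines that use $2^m$ cells, where $m=n$ or $m=2^n$ respectively, and $n$ is polynomial in the input length.

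We assume that the machine starts in cell 0 of a blank tape with a fixed transition $\delta_0$, writes its own input, stays on the tape, and reaches its accepting or rejecting state on every branch. A transition $\delta=(s,x,s',x',d)$ reads $x$ in state $s$, writes $x'$, enters $s'$, and moves the head by $d\in\{-1,0,1\}$. We let the accepting state idle forever and give the rejecting state no transitions. The machine then accepts iff the existential player can keep the computation going forever.

*The case $m=n$.* Each coordinate stores a cell, with address bits $a_1,\dots,a_n$ and content propositions $c_x$. The head position $h_1,\dots,h_n$ and the propositions $t_\delta$ for the current transition are *crisp*, meaning that we impose $\mathsf{AG}(\forall p\vee\forall\neg p)$ on them. Put $\mathit{hit}=\bigwedge_j(a_j\leftrightarrow h_j)$.

Initially, all cells are blank, $h=0$, and $t_{\delta_0}$ holds. Under $\mathsf{AG}$, we require the following for all transitions $\delta=(s,x,s',x',d)$ and symbols $y$.

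- **(R1)** Exactly one transition proposition and exactly one content proposition hold.
- **(R2)** $t_\delta\supset\big(\exists\mathit{hit}\wedge(\mathit{hit}\supset(c_x\wedge\mathsf{AX}c_{x'}))\big)$, and $(\neg\mathit{hit}\wedge c_y)\supset\mathsf{AX}c_y$.
- **(R3)** If $t_\delta$ holds, every successor carries a transition from $s'$. Moreover, $\mathsf{EX}t_{\delta'}\supset\mathsf{EX}t_{\delta''}$ whenever $\delta'$ and $\delta''$ read the same symbol in the same universal state.
- **(R4)** If $t_\delta$ holds, every successor has the same address $a$ and has head position $h+d$.

Each requirement has polynomial size. By induction along any path, every coordinate holds the current content of the cell with its address. By (R2), some coordinate stores the scanned cell, so each transition reads the correct symbol. By (R3), a model therefore yields a winning strategy for the existential player.

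Conversely, a positional winning strategy gives a finite model over $\mathbf 2^{2^m}$. It has one coordinate per cell, and its states are the reachable pairs of a machine configuration and a transition. One agent chooses the successor.

*The case $m=2^n$.* A machine step now occupies a *block* of $2^n$ consecutive working states. The address and the head position are spelled out along the block by single propositions $a$ and $h$, least significant bit first. We add a proposition $g$, and crisp propositions $\mathit{stop}$, $e$, $k$, $b_1,\dots,b_n$. A state is *working* if $\mathit{stop}$ is false. The initial state is working and has $b=0$.

Under $\mathsf A(\,\cdot\ \mathsf W\,\mathit{stop})$, we impose (R1) and the following one-step rules.

- There is a working successor and a stop successor. Every stop successor copies $b,e,a,h$.
- In working successors, $b$ increases by one modulo $2^n$. The bit $e$ flips exactly when $b$ wraps around. The propositions $t_\delta$ and $c_x$ are unchanged unless $b$ wraps around.
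- The bit $g$ says that $a$ and $h$ have agreed in this block up to and including the current position.
- The bit $k$ is the carry, or borrow, into the current position when $d$ is added to the head position.

Rules (R2) and (R3) are imposed at the last state of each block. There $\mathit{hit}$ is replaced by $g$, and the next-step operators are restricted to working successors.

To compare consecutive blocks, we use the stop successors as in [VS85]. Put $\mathit{last}(\psi)=\neg\mathit{stop}\ \mathsf U\,(\mathit{stop}\wedge\psi)$ and

$$\mathit{same}=\bigwedge_j\big(b_j\leftrightarrow\mathit{last}(b_j)\big)\wedge\bigvee_{\varepsilon\in\{e,\neg e\}}\Big(\varepsilon\wedge\Big[(\varepsilon\wedge\neg\mathit{stop})\,\mathsf U\,\big((\neg\varepsilon\wedge\neg\mathit{stop})\,\mathsf U\,(\neg\varepsilon\wedge\mathit{stop})\big)\Big]\Big).$$

A path satisfies $\mathit{same}$ iff it stops in the next block, at the current position. So, for a literal $\psi$ over $a$ or $h$, the formula $\mathsf N\psi=\mathsf A(\mathit{same}\supset\mathit{last}(\psi))$ says that $\psi$ holds at this position of every next block. We replace (R4) by

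$$a\supset\mathsf Na,\qquad\neg a\supset\mathsf N\neg a,\qquad(h\leftrightarrow\neg k)\supset\mathsf Nh,\qquad(h\leftrightarrow k)\supset\mathsf N\neg h.$$

Along working paths, blocks now satisfy the rules that single states satisfied before. The argument for $m=n$ therefore applies in both directions. Both encodings have bounded nesting of $\mathsf U$, $\mathsf W$ and $\leftrightarrow$, so negation can be removed in polynomial time. ∎

### 5.3. Main result

**Theorem 5.3.** *Validity over the class of all finite distributive lattices is 3ExpTime-complete for mv-ATL$^*_\to$ and 2ExpTime-complete for mv-ATL$_\to$. This holds whether $Agt$ is fixed or part of the input.*

*Proof.* By Lemmas 2.2 and 5.1, $\varphi$ is valid iff Builder wins no $G^\varphi_N$. The size of $G^\varphi$ is $2^{2^{\mathrm{poly}(n)}}$, respectively $2^{\mathrm{poly}(n)}$, and its tables are computable in time exponential in that size. Theorem 4.7 gives the upper bounds. Lemma 5.2 gives the lower bounds, since both complexity classes are closed under complement. ∎

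**Corollary 5.4.** *Consider one-variable first-order logic with unary predicates, no equality, and the quantifier applied only to state formulas. Over finite constant domains, satisfiability is 3ExpTime-complete for its ATL\* and CTL\* versions, and 2ExpTime-complete for its ATL and CTL versions. The state space may be required to be finite or left unrestricted.*

*Proof.* Read coordinates as domain elements and $\forall$ as the quantifier. The construction of Section 5.1 accommodates $\neg$ directly, by requiring types to respect it. In Lemma 5.1, the direction ($\Leftarrow$) does not use finiteness of the state space, and ($\Rightarrow$) produces a finite one. The lower bounds are those of Lemma 5.2. ∎

## 6. Beyond distributivity

### 6.1. Proof systems: An impossibility result

For a prime $P$, let $L_P$ be the lattice of subspaces of $\mathbb F_P^3$. It is a finite modular lattice.

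**Theorem 6.1.** *Let $\mathcal K$ be a class of finite lattices that contains $L_P$ for infinitely many primes $P$. Then the formulas of mv-ATL$_\to$ valid over $\mathcal K$ are not recursively enumerable. In particular, no effective proof system is sound and complete for all finite lattices, or for all finite modular lattices.*

*Proof.* We reduce from non-halting of two-counter machines started with zero counters [Min67]. Consider the term

$$g(x)=(((x\vee y_1)\wedge y_2)\vee y_3)\wedge y_4.$$

We use propositions $y_1,\dots,y_4$, a clock $z$, a deadline $w$, registers $u_1,v_1,u_2,v_2$, and two-valued propositions for the instructions. Two-valued formulas can be negated by $\cdot\to\bot$.

The formula $\mathit{init}$ selects the first instruction and says that all registers equal $z$. The formula $\mathit{halt}$ says that the current instruction is the halting one. The two-valued formula $\mathit{step}$, written with $\mathit{next}$, says the following.

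- The value of $z$ differs from $w$, and the next value of $z$ is $g(z)$.
- An increment of counter $j$ replaces $u_j$ by $g(u_j)$.
- A test of counter $j$ checks $u_j\cong v_j$. If the check fails, it decrements by replacing $v_j$ with $g(v_j)$.
- The current instruction is not the halting one, and control passes to the appropriate next instruction. All other values are unchanged.

Put $\chi=\mathit{init}\wedge\mathsf A\big(\mathit{step}\ \mathsf U\,(\mathit{halt}\wedge(z\cong w))\big)$. This formula is two-valued.

Suppose $\chi$ is true somewhere, over any lattice. Take a path, and a time $T$ that fulfils the until on it. The clock values $z_t=g^t(z_0)$ satisfy $z_t\ne z_T$ for all $t<T$. Hence $z_0,\dots,z_T$ are distinct, since $z_i=z_j$ with $i<j$ would give $z_{T-(j-i)}=z_T$. After $a$ increments and $b$ decrements of counter $j$, we have $u_j=z_a$ and $v_j=z_b$. So every test is answered correctly, and the machine halts.

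Conversely, suppose the machine halts after $T$ steps. Choose $P>T$ with $L_P\in\mathcal K$. Following von Staudt's construction of addition, put

$$y_1=\langle(0,1,0)\rangle,\quad y_2=\{(\alpha,\beta,\beta)\},\quad y_3=\langle(1,-1,0)\rangle,\quad y_4=\{(\alpha,0,\beta)\},$$

where $\alpha,\beta$ range over $\mathbb F_P$. Let $z_t=\langle(t,0,1)\rangle$. Then $(z_t\vee y_1)\wedge y_2=\langle(t,1,1)\rangle$, and so $g(z_t)=z_{t+1}$. With $w=z_T$, the computation is a model of $\chi$, consisting of $T+1$ states in a line and a final self-loop.

Thus $\chi\to\bot$ is valid over $\mathcal K$ iff the machine does not halt. ∎

### 6.2. Decidability for some non-distributive classes

The preceding proof uses ever larger projective planes. If the lattices are assembled from finitely many building blocks, decidability returns.

**Theorem 6.2.** *Let $L$ be a finite lattice. Validity of mv-ATL$^*_\to$ over the finite members of the variety generated by $L$ is decidable.*

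*Proof.* By Jónsson's lemma [Jón67], the subdirectly irreducible members of the variety are quotients of sublattices of $L$. So there are finitely many of them, say $K_1,\dots,K_m$, and we take them to be disjoint. Every nontrivial finite member of the variety embeds, preserving bounds, in a finite product of these lattices. As in Lemma 2.2, it suffices to consider such products.

We encode a product with $N$ factors over $\mathbf 2^N$. Propositions that are constant along transitions record the factor used in each coordinate. Propositions $p^a$ record that $p$ has value $a$ there. A formula can state that this encoding is well formed.

For each state or path formula $\psi$, we construct a formula $\psi^a$ that holds in a coordinate iff $\psi$ has value $a$ in it. Constants, $\wedge$ and $\vee$ use the tables of the factors, and $(\mathsf X\gamma)^a=\mathsf X\gamma^a$. An implication is true iff $\forall\bigvee_{a\le b}(\psi_1^a\wedge\psi_2^b)$ holds.

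A meet or join in a finite lattice depends only on the set of values that occur in it. Hence the statement that $\gamma\,\mathsf U\,\delta$, or $\gamma\,\mathsf W\,\delta$, has value $a$ is first-order in the sequence of values of $\gamma$ and $\delta$. Kamp's theorem [Kam68] effectively turns it into an LTL formula over the $\gamma^b$ and $\delta^b$.

Finally, in each factor,

$$[\langle\!\langle A\rangle\!\rangle\gamma]=\bigvee\{a:A\text{ can enforce }[\gamma]\ge a\},\qquad\big[[\![A]\!]\gamma\big]=\bigwedge\{a:A\text{ can enforce }[\gamma]\le a\}.$$

So these values are Boolean functions of the formulas $\langle\!\langle A\rangle\!\rangle\bigvee_{b\ge a}\gamma^b$ and $\langle\!\langle A\rangle\!\rangle\bigvee_{b\le a}\gamma^b$.

Now $\varphi$ is not valid iff it is satisfiable that the encoding is well formed and some coordinate gives $\varphi$ a value other than top. This is decidable by Theorem 5.3. ∎

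## 7. Conclusions

We have studied multi-valued strategic ability when the finite lattice of truth values is unknown. For distributive lattices, validity costs exactly one exponential more than in the classical logic. For arbitrary finite lattices, it cannot be effectively axiomatized. The upper bound comes from an algorithm for population games that is independent of the logic, and it also covers one-variable branching-time logics with state quantifiers over finite domains.

Several questions remain. The algorithm never constructs the refuting lattice, and the Ramsey argument gives no elementary bound on its size. We have not given an explicit axiom system for the distributive case. Our theorems also do not cover the class of finite chains, weighted transitions, or imperfect information.
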